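\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2cm]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Val}{\texttt{Val}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\hb}{\bar h}
\newcommand{\lb}{\bar\lambda}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\Ask}{\mathrm{Ask}}
\newcommand{\Wri}{\mathrm{Write}}
\newcommand{\Cop}{\mathrm{Copy}}
\newcommand{\At}{\mathrm{At}}

\begin{document}

\title{Prescribing the Limit Value of Finite State-Blind\\ Stochastic Games with Vanishing Stage Duration}
\author{Claude}
\date{Autonomous unpublished manuscript}
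\maketitle

\begin{abstract}
When the stage duration vanishes, the discounted value of a finite zero-sum state-blind stochastic game converges to the solution of a partial differential equation with semi-algebraic Hamiltonian. We ask which functions arise in this way.

Let $F(\lambda,p)$ be a function of a discount rate $\lambda$, ranging over a compact subinterval of $(0,+\infty)$, and of a distribution $p$ on a finite set of initial states. Suppose that $F$ is Lipschitz and can be computed to $n$ binary digits in time $2^{o(n)}$. We prove that $F$ is then \emph{exactly} the limit value of a finite state-blind game with rational data, all of whose other states are absorbing. Only the payoff function of this game depends on $F$. Conversely, the limit value of every game with rational data is Lipschitz and computable in time $2^{O(n)}$. As a consequence, the sets on which such limit values are nonnegative are exactly the effectively closed sets.
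\end{abstract}

\tableofcontents

\bigskip
\noindent\textbf{Notation:}
\begin{itemize}
\item $\Delta(S)$ is the simplex of probability distributions on a finite set $S$. If $S\subset\Omega$, we view $\Delta(S)$ as a face of $\Delta(\Omega)$;
\item A function on $\Omega$ is extended to $\Delta(\Omega)$ by taking expectations;
\item $\Val_{I\times J}[\cdot]$ denotes the value in mixed actions of a matrix game;
\item $a^+:=\max\{a,0\}$.
\end{itemize}

\section{Introduction}

\textbf{Stochastic games with stage duration} are due to Neyman \cite{Ney13}; see also \cite{SorVig16}. One takes a zero-sum stochastic game \cite{Sha53} with payoff $g$ and kernel $q$, and multiplies both by the length $h$ of a stage. The limit $v_\lambda$ of the $\lambda$-discounted values as $h\to0$ serves as the value in continuous time. If the game is finite and the state is observed, then $v_\lambda$ is determined by finitely many polynomial equations and inequalities. It is therefore a semi-algebraic function of $\lambda$. Tameness of this kind underlies much of the theory of stochastic games \cite{BewKoh76,BGV15}.

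In \textbf{state-blind stochastic games} the players see the actions but never the state. Novikov \cite{Nov25} proved that the limit $v_\lambda$ still exists, and that as a function of the belief $\beta$ it solves
\begin{equation}\label{pde}
\lambda v(\beta)=\Val_{I\times J}\big[\lambda g(i,j,\beta)+\langle \beta\, q(i,j),\nabla v(\beta)\rangle\big]
\end{equation}
in the viscosity sense. Sorin \cite{Sor18} had obtained this equation for another discretization. In discrete time, state-blind games can behave badly \cite{MHC03,Zil16}. However, \cite{Nov24} solves \eqref{pde} explicitly in an example and finds that an oscillation present in discrete time disappears as $h\to0$. Since \eqref{pde} is built algebraically from finitely many numbers, one may hope that its solutions always have some structure, such as piecewise smoothness or definability in an o-minimal structure.

\textbf{The description of the possible limit values} is the subject of this paper. Fix a compact interval $\Lambda\subset(0,+\infty)$ with rational endpoints and a finite set $S$ of initial states. For a finite game with rational data, standard arguments show that $(\lambda,p)\mapsto v_\lambda(p)$ is Lipschitz on $\Lambda\times\Delta(S)$ and computable to $n$ digits in time $2^{O(n)}$ (Proposition~\ref{nec}). Our main result, \textbf{Theorem~\ref{main}}, is a converse with $2^{o(n)}$ in place of $2^{O(n)}$. Every Lipschitz function on $\Lambda\times\Delta(S)$ that is computable in time $2^{o(n)}$, for instance in polynomial time, is equal to the limit value of a finite state-blind game with rational data. The state of this game changes at most once, and one choice of states, actions and transitions serves for all the functions.

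So the hoped-for structure is absent, even for discount rates bounded away from $0$. The limit value can be Euler's function $\Gamma(\lambda)$ on $[1,2]$, or have a kink at every rational $\lambda\in(1,2)$. \textbf{Corollary~\ref{sets}} characterizes the sets $\{v\ge0\}$ of rational games: they are the effectively closed sets. For the functions themselves, a gap remains between the time bounds $2^{o(n)}$ and $2^{O(n)}$.

\textbf{Earlier inverse results} for finite models have algebraic answers. The values of Markov decision processes are maxima of finitely many suitable rational functions of the discount factor \cite{LSS16}. The values of matrix games with entries polynomial in one parameter are the continuous piecewise rational functions \cite{ASZ19}. See also \cite{Dat03} for sets of equilibria. For differential games, \cite{Ave08} describes the possible values when the dynamics and the terminal payoff may be chosen among general functions. Here we may choose only finitely many rational numbers.

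It is known that smooth dynamics can simulate Turing machines (see, e.g., \cite{BGP17}). The difficulty in our setting is exactness. Beliefs move at bounded speed and the future is discounted, so a computation of arbitrary precision has to fit into a bounded time. Moreover, payoffs are linear in the belief, so small violations of the rules can only receive small penalties. We deal with this by letting player~1 take a payoff and letting player~2 choose the precision $\eps$ at which it is checked. The check takes bounded time and has total error $O(\eps)$, and a failed check costs a large multiple of $\eps$. Two ingredients of the check are borrowed: the game on a computation table from \cite{CKS81}, and the Cantor-type coding of words used in \cite{SieSon95}.

\section{Organization of the paper}

In \S\ref{model} we recall the model. The necessary conditions are proved in \S\ref{secnec}, and Theorem~\ref{main} and its consequences are stated in \S\ref{secmain}. The proof of Theorem~\ref{main} occupies \S\ref{secproof}. It begins with an auxiliary game in rounds (\S\ref{secaudit}--\S\ref{secauditproof}), then defines the state-blind game (\S\ref{secgame}), and ends with a strategy for each player (\S\ref{secone}--\S\ref{sectwo}). Some comments are collected in \S\ref{secfinal}.

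\section{Limit values of state-blind games with stage duration}

\subsection{The model}\label{model}

A \emph{finite state-blind game} $(\Omega,I,J,g,q)$ has finite sets of states and actions, a payoff $g:I\times J\times\Omega\to\R$, and a kernel $q$ such that every matrix $Id+q(i,j)$ is row-stochastic. It is \emph{rational} if $g$ and $q$ take rational values.

Let $T_\infty=\{t_n\}_{n\ge1}$ be a partition of $[0,+\infty)$, with $t_1=0$, $t_n\to+\infty$ and $h_n:=t_{n+1}-t_n\in(0,1]$. Put $\hb:=\sup_n h_n$. The first state is drawn from $\beta_1\in\Delta(\Omega)$. At stage $n$ the players, who know only $\beta_1$ and the past actions, simultaneously choose $i_n$ and $j_n$, possibly at random. The state then moves according to $Id+h_nq(i_n,j_n)$. Their common belief about the state is thus given by
$$\beta_{n+1}=\beta_n\big(Id+h_nq(i_n,j_n)\big).$$
Player~1 maximizes, and player~2 minimizes,
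$$E\Big(\sum\nolimits_{n\ge1}\lambda h_ne^{-\lambda t_n}g(i_n,j_n,\beta_n)\Big).$$
The value is denoted by $v_{T_\infty,\lambda}(\beta_1)$. By \cite[Corollary~1]{Nov25}, for each $\lambda>0$ it converges uniformly on $\Delta(\Omega)$ as $\hb\to0$. The limit $v_\lambda$ is called the \emph{limit value}.

When $\lambda\hb<1$, it is convenient to use instead the weights
\begin{equation}\label{weights}
w_n:=\lambda h_n\pi_n=\pi_n-\pi_{n+1},\qquad\text{where }\ \pi_n:=\prod\nolimits_{k<n}(1-\lambda h_k).
\end{equation}
They sum to $1$ and satisfy $w_n\le\lambda h_ne^{-\lambda t_n}$, while $\sum_n\lambda h_ne^{-\lambda t_n}\le e^{\lambda\hb}$. Hence this replacement changes every total payoff by at most $\|g\|_\infty(e^{\lambda\hb}-1)$.

From now on, $\Lambda=[\lambda_0,\lambda_1]$ with rational $0<\lambda_0\le\lambda_1$, and $S$ is a finite nonempty set.

\subsection{Proposition~\ref{nec}: the limit value is Lipschitz and computable in exponential time}\label{secnec}

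\begin{definition}[cf.\ \cite{Ko91}]
A Lipschitz function $F$ on a rational polytope is \emph{computable in time $T(n)$} if some Turing machine, given $n$ and a rational point $u$ of the polytope written with at most $n$ bits, returns within $T(n)$ steps a rational number at distance at most $2^{-n}$ from $F(u)$.
\end{definition}

The classes $2^{o(n)}$ and $2^{O(n)}$ are unaffected by a polynomial slowdown or by replacing $n$ with a multiple of $n$. So they do not depend on the machine model.

\begin{proposition}\label{nec}
For every finite state-blind game, $(\lambda,\beta)\mapsto v_\lambda(\beta)$ is Lipschitz on $\Lambda\times\Delta(\Omega)$. If the game is rational, this function is computable in time $2^{O(n)}$.
\end{proposition}

\begin{proof}
For fixed strategies, the payoff is linear in $\beta_1$ with bounded coefficients. This gives the Lipschitz property in $\beta$. The Lipschitz property in $\lambda$ follows from
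$$|v_\lambda-v_{\lambda'}|\le\|g\|_\infty\int_0^\infty|\lambda e^{-\lambda t}-\lambda'e^{-\lambda't}|\,dt\le 2\|g\|_\infty|\lambda-\lambda'|/\lambda_0 .$$

Let $u_h$ be the value with a small constant duration $h$ and the weights \eqref{weights}. These functions are uniformly Lipschitz, tend to $v_\lambda$, and satisfy
\begin{equation}\label{shap}
u_h(\beta)=\Val_{I\times J}\big[\lambda hg(i,j,\beta)+(1-\lambda h)\,u_h(\beta+h\beta q(i,j))\big].
\end{equation}
We estimate the error by the usual doubling of variables \cite{CraLio84}. Below, $C$ depends only on the game and on $\Lambda$. Given $h',h''\le h$, let $(\beta',\beta'')$ maximize
$$u_{h'}(\beta')-u_{h''}(\beta'')-\|\beta'-\beta''\|_2^2/(2\sqrt h).$$
By the Lipschitz bound, $\xi:=(\beta'-\beta'')/\sqrt h$ has norm at most $C$. Put $H(\beta):=\Val_{I\times J}[\lambda g(i,j,\beta)+\langle\beta q(i,j),\xi\rangle]$. Maximality gives
$$u_{h'}(\beta'+h'\beta'q(i,j))\le u_{h'}(\beta')+h'\langle\beta'q(i,j),\xi\rangle+Ch'\sqrt h,$$
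so $\lambda u_{h'}(\beta')\le H(\beta')+C\sqrt h$ by \eqref{shap}. In the same way, $\lambda u_{h''}(\beta'')\ge H(\beta'')-C\sqrt h$. Since $|H(\beta')-H(\beta'')|\le C\sqrt h$, the maximum is at most $C\sqrt h$. Thus $u_{h'}-u_{h''}\le C\sqrt h$ everywhere, and $\|u_h-v_\lambda\|_\infty\le C\sqrt h$.

Now take $h=4^{-n}$ and iterate \eqref{shap} $O(n4^n)$ times, rounding beliefs and values to a grid of mesh $8^{-n}$. Each iteration multiplies the distance to $u_h$ by at most $1-\lambda h$ and adds at most $C8^{-n}$. The final error is $O(2^{-n})$. The work consists of solving $2^{O(n)}$ linear programs of fixed size, whose entries have $O(n)$ bits.
\end{proof}

\subsection{Theorem~\ref{main}: every Lipschitz function computable in subexponential time is a limit value}\label{secmain}

\begin{theorem}\label{main}
There are finite sets $\Omega\supset S$, $I$, $J$ and a rational kernel $q$, depending only on $S$ and $\lambda_0$, with the following properties.
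\begin{enumerate}
\item The states of $\Omega\setminus S$ are absorbing, and there is no transition between distinct states of $S$.
\item For every Lipschitz function $F:\Lambda\times\Delta(S)\to\R$ computable in time $2^{o(n)}$, there are a rational payoff $g$ and a constant $C$ such that the state-blind game $(\Omega,I,J,g,q)$ satisfies
$$|v_{T_\infty,\lambda}(p)-F(\lambda,p)|\le C\hb$$
for all $\lambda\in\Lambda$, all $p\in\Delta(S)$ and all partitions $T_\infty$. In particular, $v_\lambda(p)=F(\lambda,p)$.
\end{enumerate}
\end{theorem}

\begin{example}
Let $S$ be a singleton and $\Lambda=[1,2]$. The limit value can be $\Gamma(\lambda)$, which by H\"older's theorem satisfies no algebraic differential equation. It can also be $\sum_k2^{-k}|\lambda-r_k|$, where $r_1,r_2,\ldots$ lists the rationals of $(1,2)$ by increasing denominator. This function is differentiable at no $r_k$.
\end{example}

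A set $Z\subset\Lambda\times\Delta(S)$ is \emph{effectively closed} if some Turing machine prints a finite or infinite list of open sup-norm balls, with rational centers and radii, such that $Z$ is what remains of $\Lambda\times\Delta(S)$ when these balls are removed. No time bound is imposed.

\begin{corollary}\label{sets}
For $Z\subset\Lambda\times\Delta(S)$, the following are equivalent:
\begin{enumerate}
\item $Z=\{(\lambda,p)\in\Lambda\times\Delta(S):v_\lambda(p)\ge0\}$ for some rational finite state-blind game with $\Omega\supset S$;
\item $Z$ is effectively closed.
\end{enumerate}
In particular, there is one rational game, with one initial state, for which it is undecidable whether $v_\lambda\ge0$ at a given rational $\lambda\in[1,2]$.
\end{corollary}

\begin{proof}
Assume 1. By Proposition~\ref{nec}, one can list the pairs $(u,a)$, with $u=(\lambda,p)$ and $a>0$ rational, such that $v_\lambda(p)<-a$. For each of them print the ball of center $u$ and radius $a/C$, where $C$ is an integer Lipschitz constant of the limit value. This proves 2.

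Assume 2. Put
$$F(u):=-\sum\nolimits_k2^{-k}\min\{1,(r_k-\|u-u_k\|_\infty)^+\}.$$
Here $k$ runs over the steps at which the machine finishes printing a ball, and $u_k$, $r_k$ are the center and radius of that ball. The function $F$ is Lipschitz and $\{F\ge0\}=Z$. To evaluate it within $2^{-n}$ it suffices to run the machine for $n$ steps. So $F$ is computable in polynomial time, and Theorem~\ref{main} gives 1.

For the last claim, remove the ball of center $1+2^{-k}$ and radius $2^{-k-2}$ whenever the $k$-th Turing machine halts.
\end{proof}

\section{The proof of Theorem~\ref{main}}\label{secproof}

\subsection{Preliminaries: audits}\label{secaudit}

An audit is a game in rounds in which player~1 tries to show, by means of linear tests only, that a real vector $x$ satisfies a nonlinear inequality.

\begin{definition}
An \emph{audit} with inputs in $\R^d$ consists of:
\begin{itemize}
\item a finite set of \emph{modes}, containing an initial mode $m_0$ and an accepting mode $m_{\acc}$;
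\item a finite-dimensional space of \emph{certificates} $c$ and a finite-dimensional space of \emph{work vectors} $y$;
\item a finite set of \emph{rules} $(m,b,m',\mathcal T)$. Here $m\ne m_{\acc}$ and $m'$ are modes, $b\in\{-1,0,1\}$, and $\mathcal T$ is a finite list of \emph{tests} $G(x,\eta,c,y,y')\ge0$, each $G$ being affine with rational coefficients.
\end{itemize}
Given an input $x\in\R^d$ and a precision $\eta>0$, it is played as follows. Player~1 chooses $c$, and the play starts from $(m_0,0)$. In a round starting from $(m,y)$, player~2 announces $b$. Player~1 then chooses a rule $(m,b,m',\mathcal T)$ and a vector $y'$, and the next round starts from $(m',y')$.

A play is \emph{accepting} if it reaches $m_{\acc}$, where it stops. It is \emph{exact} if $G\ge0$ for all the tests of all the rules used, and \emph{approximate} if $G\ge-\eta$ for all of them.
\end{definition}

\begin{proposition}\label{audit}
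Let $\Phi:\R^d\to\R$ be Lipschitz, and let its restriction to $[0,1]^d$ be computable in time $2^{o(n)}$. There are an audit and constants $C_1,\eta_0>0$ such that:
\begin{enumerate}
\item If $x\in[0,1]^d$, $\Phi(x)\le0$ and $\eta>0$, then player~1 has a certificate with $\|c\|_1\le C_1$ and a strategy under which every play is exact and accepting. Moreover, the vectors $y_1,y_2,\ldots$ that he chooses in the successive rounds satisfy
\begin{equation}\label{length}
\sum\nolimits_k\big(\eta+\|y_k\|_1\big)\le C_1(1+\eta).
\end{equation}
\item If $x\in\R^d$, $0<\eta\le\eta_0$ and $\Phi(x)>C_1\eta$, then for every certificate player~2 has a strategy under which no approximate play is accepting.
\end{enumerate}
Apart from the constant terms of its tests, the audit depends only on $d$.
\end{proposition}

The number of rounds tends to infinity as $\eta\to0$. What matters is that neither the sum \eqref{length} nor the constant in assertion 2 grows with it.

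\subsection{The proof of Proposition~\ref{audit}}\label{secauditproof}

\textbf{Step 1: words.} Let $\Sigma:=\{0,\ldots,7\}^{d+1}$. For a word $\ba=(a_1,\ldots,a_n)$ over $\Sigma$, put
$$X(\ba):=\sum_{k=1}^n8^{k-n-1}a_k\in[0,1)^{d+1},\qquad Y(\ba):=\sum_{k=1}^n4^{k-n-1}\mathbf 1_{a_k}\in\R^\Sigma,$$
where $\mathbf 1_a$ is the unit vector indexed by $a$. Note that the last letter is the most significant one. Every point of $[0,1]^{d+1}$ is within $8^{-n}$, in the sup norm, of some $X(\ba)$ with $\ba$ of length $n$.

Distinct words, of lengths $n$ and $n'$, satisfy
\begin{equation}\label{gap}
\|Y(\ba)-Y(\ba')\|_\infty\ge\tfrac16\,4^{-\min\{n,n'\}}.
\end{equation}
Indeed, read them backwards, and let $i\le\min\{n,n'\}+1$ be the first place at which one has a letter $a$ and the other has a different letter or none. Their $a$-coordinates then differ by at least $4^{-i}-\sum_{k>i}4^{-k}=\frac234^{-i}$.

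\medskip\noindent\textbf{Step 2: the machine.} View $\Phi$ as a function on $\R^{d+1}$ that ignores the last coordinate. Let $C_\Phi$ be an integer Lipschitz constant of $\Phi$ for the sup norm. Consider the following program. Given a word $\ba$ of length $n$, it computes $\Phi(X(\ba))$ within $8^{-n}$, and it accepts if and only if the result is at most $(C_\Phi+1)8^{-n}$. It runs in time $2^{o(n)}$.

The extra coordinate carries the code of this program. Write the code with the digits $1$ and $2$. Let $x_*\in(0,1)$ be the rational number whose expansion in base $8$ is this code followed by $444\ldots$, and put $\tilde x:=(x,x_*)$. Let $\mathcal M$ be a deterministic one-tape machine that reads the last coordinates of $a_n,a_{n-1},\ldots$ up to the first $4$, interprets them as a program, and simulates this program on $\ba$ with polynomial slowdown. The machine $\mathcal M$ depends only on $d$.

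The expansion of any number close enough to $x_*$ begins with the code followed by a $4$. Hence there is $n_0$ with the following property. If $\ba$ has length $n\ge n_0$ and $\|X(\ba)-\tilde x\|_\infty\le36\cdot8^{-n}$, then $\mathcal M$ halts on $\ba$ within $2^{n/2}$ steps, and
\begin{equation}\label{mach}
\text{it accepts if }\Phi(X(\ba))\le C_\Phi8^{-n},\qquad\text{it rejects if }\Phi(X(\ba))>(C_\Phi+2)8^{-n}.
\end{equation}

Let $U_\ba(k,j)$ be the content of cell $j\in\mathbb Z$ after $k$ steps, including the internal state of $\mathcal M$ if the head is on that cell. These contents belong to a finite alphabet $\mathcal A\supset\Sigma$, and there is a map $f:\mathcal A^3\to\mathcal A$ such that
$$U_\ba(k+1,j)=f\big(U_\ba(k,j-1),U_\ba(k,j),U_\ba(k,j+1)\big).$$
In row $0$, cell $0$ holds the head and has a fixed content $\triangleright$, the cells $1,\ldots,n$ hold $a_1,\ldots,a_n$, and all other cells hold the blank $\square$. We arrange that $\mathcal M$ accepts by giving cell $0$ a reserved content $\top$.

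\medskip\noindent\textbf{Step 3: the rules.} A certificate is a pair $c=(\theta,Y^*)\in\R\times\R^\Sigma$. A work vector is
$$y=(t,s,\sigma,r,X,Y)\in\R^4\times\R^{d+1}\times\R^\Sigma.$$
Besides $m_0$ and $m_{\acc}$, the modes are the triples $\alpha=(\alpha_{-1},\alpha_0,\alpha_1)\in\mathcal A^3$ and the symbols $\chi\in\mathcal A$. Put $\eta_1:=8^{-n_0}/4$.

The rules below are available for every $b$. An equality stands for two tests in each coordinate, and the words ``one of'' mean that there is a separate rule for each option.
\begin{enumerate}
\item[(R0)] From $m_0$ to $m_{\acc}$. Test: $\eta\ge\eta_1$.
\item[(R1)] From $m_0$ to any $\alpha$ with $\alpha_0=\top$. Tests: $t'\le1$, $s'=0$.
\item[(R2)] From $\alpha$ to any $\alpha'$ with $f(\alpha')=\alpha_b$. Tests: $t'=t-\theta$, $s'=s+b\theta$.
\item[(R3)] From $\alpha$ to $\chi:=\alpha_b$. Tests:
$$t=0,\quad s'=s+b\theta,\quad\sigma'=\theta,\quad r'=4\eta,\quad X'=0,\quad Y'=0,$$
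and one of the following: $s'\ge\theta$; $\ s'=0$ (only if $\chi=\triangleright$); $\ s'\le-\theta$ (only if $\chi=\square$).
\item[(R4)] From $\chi$ to $\chi$, for any letter $a\in\Sigma$. Tests:
$$s'=s-\theta,\quad\sigma'=2\sigma,\quad r'=8r,\quad X'=\frac X4+\frac{\sigma'}8\,a,\quad Y'=\frac Y2+\frac{\sigma'}4\,\mathbf 1_a,$$
and, if $a\ne\chi$, one of $s'\ge\theta$ and $s'\le-\theta$.
\item[(R5)] From $\chi$ to $m_{\acc}$. Tests: $\sigma=1$, $\ 1\le r\le8$, $\ Y=Y^*$, $\ \|X-\tilde x\|_\infty\le4\eta$, and, if $\chi\ne\square$, also $s\le0$.
\end{enumerate}

Thus $t$ and $s$ hold a row and a column of the table $U_\ba$, in units of $\theta$. Player~1 asserts that $\mathcal M$ accepts. Through (R2), player~2 traces this assertion back to an assertion about one cell of row $0$. Through (R4), player~1 must then spell the whole word. He spells it from the least significant letter, at a scale $\sigma$ that doubles in each round, while the maps acting on $X$ and $Y$ are contractions. For this reason both the sizes and the errors form geometric series.

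\medskip\noindent\textbf{Step 4: proof of assertion 1.} If $\eta\ge\eta_1$, player~1 takes $c=0$ and uses (R0) with $y'=0$. Otherwise, choose $n$ with $1\le4\eta8^n<8$, so that $n\ge n_0$. Choose $\ba$ of length $n$ with $\|X(\ba)-\tilde x\|_\infty\le8^{-n}\le4\eta$. By \eqref{mach}, $U_\ba(T,0)=\top$ for some $T\le2^{n/2}$.

Player~1 takes $\theta=2^{-n}$ and $Y^*=Y(\ba)$. He uses (R1) with $t'=T\theta$ and then uses (R2) $T$ times, always naming the true triple of the table at row $t'/\theta$ around column $s'/\theta$. He then uses (R3), uses (R4) with the letters $a_1,\ldots,a_n$, and ends with (R5). Coordinates of $y'$ that are not tested are set to $0$.

After $k$ letters we have $\sigma=2^{k-n}$, $r=4\eta8^k$, and $\|X\|_\infty,\|Y\|_\infty\le\sigma$. After $n$ letters we have $X=X(\ba)$ and $Y=Y(\ba)$. The tests on $s$ can be met because $\chi$ is the true content of the selected cell of row $0$. So the play is exact and accepting.

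There are $T+n+3$ rounds. In each of them $|t|,|s|\le(T+n+1)2^{-n}$, and $\eta<2\cdot8^{-n}$. Since $(T+n+3)^22^{-n}$ is bounded, these terms contribute a bounded amount to \eqref{length}. The coordinates $\sigma,r,X,Y$ contribute bounded geometric sums.

\medskip\noindent\textbf{Step 5: the word spelled in an approximate play.} From now on $\eta\le\eta_0$, where $\eta_0<\eta_1/2$ is small enough for the estimates below. Then (R0) cannot occur in an approximate play.

Fix $x$ and $c=(\theta,Y^*)$. Say that a word $\ba$ of length $n$ \emph{fits} if
\begin{equation}\label{fit}
\tfrac29\eta\le8^{-n}\le12\eta,\quad|\theta-2^{-n}|\le2\eta,\quad\|X(\ba)-\tilde x\|_\infty\le8\eta,\quad\|Y(\ba)-Y^*\|_\infty\le4\eta.
\end{equation}
We claim that the word spelled in any accepting approximate play fits. Index the work vectors after (R3) by the number $k=0,\ldots,n$ of letters spelled.
\begin{itemize}
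\item We have $|8^{-n}r_n-4\eta|\le\eta\sum_{k\ge0}8^{-k}\le2\eta$ and $r_n\in[\frac12,9]$. This gives the first condition.
\item We have $|\sigma_n-1|\le\eta$ and $|\sigma_k-2\sigma_{k-1}|\le\eta$. By downward induction, $|\sigma_k-2^{k-n}|\le\eta$ for all $k$. The case $k=0$ gives the second condition.
\item Compare $X_k$ and $Y_k$ with the solutions of the exact recursions of (R4), started from $0$ with $\sigma_k=2^{k-n}$. These solutions end at $X(\ba)$ and $Y(\ba)$. In both cases the sup-norm errors satisfy $E_0\le\eta$. For $X$ they satisfy $E_k\le\frac14E_{k-1}+\frac{15}8\eta$, and for $Y$ they satisfy $E_k\le\frac12E_{k-1}+\frac54\eta$. Hence they stay below $3\eta$, and (R5) gives the last two conditions.
\end{itemize}

At most one word fits. Indeed, two distinct fitting words would give $\frac16(\frac29\eta)^{2/3}\le8\eta$ by \eqref{gap} and \eqref{fit}, which is false for small $\eta$.

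\medskip\noindent\textbf{Step 6: proof of assertion 2.} If no word fits, there is nothing to prove. Otherwise let $\ba$ be the fitting word. It is determined by $x$, $\eta$ and $c$, so player~2 knows it before the first round. Take $C_1\ge8C_\Phi+12(C_\Phi+2)$. Then $\Phi(X(\ba))>(C_\Phi+2)8^{-n}$. Moreover $n\ge n_0$ and $8\eta\le36\cdot8^{-n}$, so $\mathcal M$ rejects $\ba$ by \eqref{mach}.

By \eqref{fit}, $\theta$ lies between $\frac12\eta^{1/3}$ and $3\eta^{1/3}$. An accepting approximate play uses (R2) at most $(1+2\eta)/(\theta-\eta)\le2/\theta$ times, and it uses (R4) exactly $n\le2/\theta$ times. So it has at most $5/\theta$ rounds. The errors accumulated by $t$ and by $s$ are therefore at most $5\eta/\theta$, and both this number and $\eta$ are smaller than $\theta/4$. This has two consequences for such a play.
\begin{itemize}
\item[(a)] The number of uses of (R2) is the integer $T$ nearest to $t'/\theta$, where $t'$ is the value chosen in (R1).
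\item[(b)] Let $j$ be the sum of the announcements $b$ over the rounds (R2) and (R3). Every comparison of $s$ or $s'$ with $0$ or $\pm\theta$ in (R3)--(R5) holds exactly when this coordinate is replaced by its ideal value $(j-k)\theta$, where $k$ is the number of letters spelled.
\end{itemize}
It follows from (b) that $\chi=U_\ba(0,j)$. This is forced by (R3) if $j\le0$, by the $j$-th use of (R4) if $1\le j\le n$, and by (R5) if $j>n$.

Player~2 computes $T$ after (R1). Suppose that (R2) has been used $k\le T$ times, and let $j_k$ be the sum of his announcements in those rounds. He then announces $b$ such that
$$\alpha_b\ne U_\ba(T-k,\,j_k+b).$$
Such a $b$ exists for $k=0$, because $\alpha_0=\top$ and $\mathcal M$ rejects. It exists for the following $k$ by induction, because a triple whose image under $f$ is wrong has a wrong entry. In all other situations he announces $0$. By (a), an accepting approximate play would then have $\chi\ne U_\ba(0,j)$, a contradiction. \qed

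\subsection{The construction of the game}\label{secgame}

In the game below, player~1 first collects a payoff and announces the discount rate. Player~2 then chooses a precision and a loan. The loan has zero present value if the announced rate is correct, and otherwise player~2 can choose its sign so as to profit. Finally, player~1 must pass an audit showing that he has not collected more than $F$. The belief serves as the memory for all of this.

\subsubsection*{Normalization}

For $a\in(0,1]$, the game with kernel $aq$, rate $\lambda$ and durations $h_n$ coincides with the game with kernel $q$, rate $\lambda/a$ and durations $ah_n$. Take $a=\min\{1,\lambda_0\}$, and extend $F$ as a constant in $\lambda$ to the left if necessary. We may then assume that $\Lambda=[1,\lb]$. After an increasing rational affine change of the payoffs, we may also assume that $1\le F\le2$.

For $\lambda\ge1$, $z,\mu\ge0$ and $\mu z\le1$, put
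$$\psi(\lambda,z,\mu):=\int_0^z\lambda(1-\mu u)^{\lambda-1}du=\frac{1-(1-\mu z)^\lambda}{\mu},$$
the second expression being valid for $\mu>0$. Note that $z\le\psi\le\min\{\lambda z,1/\mu\}$. On the polytope $P:=\Delta(S)\times[1,\lb]\times[0,3]\times[0,\frac16]$, define
$$\Phi_0(p,\lambda,z,\mu):=\psi(\lambda,z,\mu)-F(\lambda,p).$$
On $P$ we have $\mu z\le\frac12$, so $\psi$ is smooth and its binomial series converges geometrically. Hence $\Phi_0$ is Lipschitz and computable in time $2^{o(n)}$. Let $L\ge1$ be an integer Lipschitz constant of $\Phi_0$ with respect to $\lambda$.

Let $d:=|S|+3$. Define $\Phi$ on $\R^d$ by letting $\Phi(p,\zeta/\lb,z/3,\mu)$ be the value of $\Phi_0$ at the Euclidean projection of $(p,\zeta,z,\mu)$ onto $P$. Then $\Phi\le3\lb$. Fix the audit and the constants $C_1,\eta_0$ given by Proposition~\ref{audit} for $\Phi$.

Let $\kappa$ be $1$ plus the largest $\ell^1$-norm of the coefficients of $y$ in a test. Choose a rational $\gamma>0$ such that
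\begin{equation}\label{gamma}
6\lb\gamma\le\min\{1,\eta_0/\kappa\}\qquad\text{and}\qquad2\gamma\kappa C_1<1.
\end{equation}
A large integer $M\ge12\lb$ will be fixed in \S\ref{secone}, and we put $K:=2M/\gamma\ge4M$. None of $\Phi$, $L$, $\kappa$, $\gamma$ or the audit depends on $M$.

\subsubsection*{Registers and locations}

We use finitely many real variables, called \emph{registers}, which are all $0$ at the start:
\begin{itemize}
\item the effort $e$, the clock $\tau$, the claim $z$, the announced rate $\zeta$, the stake $\eps$ and the debt $D$;
\item the coordinates of a certificate $c$ and of two work vectors $y,y'$;
\item three reply registers $R_{-1},R_0,R_1$;
\item a \emph{flag} $\varphi_\ell$ for each location $\ell$.
\end{itemize}
The \emph{locations} are $\Ask_m$, $\Wri_{m,b}$ and $\Cop_m$, where $m$ is a mode and $b\in\{-1,0,1\}$. Put $\ell_0:=\Ask_{m_0}$. The locations are joined by the following \emph{arcs}, each carrying some tests:
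\begin{itemize}
\item $\Ask_m\to\Wri_{m,b}$, with the test $R_b\ge2\eps$;
\item $\Wri_{m,b}\to\Cop_{m'}$, one arc for each rule $(m,b,m',\mathcal T)$, with the tests $\mathcal T$ evaluated at
\begin{equation}\label{input}
x:=(p,\ \zeta/\lb,\ z/3,\ 1/M),\qquad\eta:=\kappa\eps;
\end{equation}
\item $\Cop_m\to\Ask_m$, with the tests $y=y'$ and $R_{-1},R_0,R_1\le0$.
\end{itemize}

\subsubsection*{Moves}

Each \emph{move} has a vector of \emph{increments}, which may depend on a \emph{reply} $(b,b')\in B:=\{-1,0,1\}\times\{0,1\}$. It also has a finite list of \emph{guards}, which are affine inequalities in $p$ and the registers. The \emph{margin} of a guard $G_1\ge G_2$ is $G_1-G_2$. We write $\At(\ell)$ for the list of guards
$$\tau\ge8,\qquad\varphi_\ell\ge2\eps,\qquad\varphi_{\ell'}\le0\ \text{ for all }\ell'\ne\ell.$$
There is one move for each choice of a location, arc, coordinate and sign in the following table.

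\begin{center}
\begin{tabular}{lll}
\toprule
Move & Increments & Guards\\
\midrule
claim & $z$: $+1$ & $\tau\le1$\\
announce & $\zeta$: $+1$ & $\tau\le1$\\
listen & $\tau$: $+1$, $\ D$: $+b$, $\ \eps$: $+b'$, $\ \varphi_{\ell_0}$: $+2b'$ & $\tau\le6$\\
commit & a coordinate of $c$: $\pm1$ & $\tau\le6$\\
skip & $\tau$: $+1$ & $\tau\ge5$\\
\midrule
lower $\ell$ & $\varphi_\ell$: $-1$ & $\tau\ge8$\\
raise along $\ell\to\ell'$ & $\varphi_{\ell'}$: $+1$ & $\tau\ge8$, $\ \varphi_\ell\ge2\eps$, the tests of the arc,\\
 & & $\varphi_{\ell''}\le0$ for all $\ell''\ne\ell,\ell'$\\
work at $\Ask_m$ & $R_b$: $+1$ & $\At(\Ask_m)$\\
work at $\Wri_{m,b}$ & a coordinate of $y'$: $\pm1$ & $\At(\Wri_{m,b})$\\
work at $\Cop_m$ & a coordinate of $y$ or $R$: $\pm1$ & $\At(\Cop_m)$\\
\midrule
rest & none & $\At(\Cop_{m_{\acc}})$\\
\bottomrule
\end{tabular}
\end{center}

All the moves except ``rest'' are called \emph{active}. Every active move has in addition the increment $+1$ for $e$ and the guard $e\le M/(4\lb)$.

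\subsubsection*{Actions, states and payoffs}

An action of player~1 consists of a move and a number $\nu\in\{0,\lb\}$. An action of player~2 consists of a reply, a sign $\iota\in\{-1,1\}$, and a map that assigns to each move either the word ``allow'' or one of its guards. The move of player~1 is \emph{executed} if this map allows it. Otherwise it is \emph{vetoed} with the assigned guard.

Let $A$ be the set of active moves, and put $\Omega:=S\cup(S\times A\times B)$. If an active move $a$ is executed with the reply $(b,b')$, then $Id+q(i,j)$ sends each $\omega\in S$ to $(\omega,a,b,b')$. In every other case the state stays where it is. The data $\Omega,I,J,q$ do not depend on $F$, and assertion 1 of the theorem holds.

Identify each register with a function on $\Omega$. This function is $0$ on $S$, and at $(\omega,a,b,b')$ it is $M$ times the increment of the register under $a$ and $(b,b')$. The value of a register at stage $n$ is its expectation under $\beta_n$. Likewise, identify $p(\omega)$ with the indicator function of $\{\omega\}\cup(\{\omega\}\times A\times B)$, whose expectation never changes.

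Let $\beta_1=p\in\Delta(S)$ and $\rho_n:=\beta_n(S)=1-e_n/M$. If an active move is executed at stage $n$, then $\rho_{n+1}=(1-h_n)\rho_n$, and the registers change by $\delta_n$ times the increments, where
$$\delta_n:=Mh_n\rho_n\le\delta:=M\hb.$$
At any other stage the belief does not change.

The stage payoff is $g:=g^{\rm main}+4L\,g^{\rm loan}$, where
$$g^{\rm main}:=\begin{cases}K\cdot(\text{margin of the assigned guard})&\text{if the move is vetoed},\\ M&\text{if ``claim'' is executed},\\ 0&\text{otherwise},\end{cases}$$
$$g^{\rm loan}:=(M-e)\,b\,\mathbf 1_{\{\text{``listen'' is executed}\}}-\nu D+2\iota(\nu-\zeta).$$
For each pair of actions this is an affine function of $p$ and the registers. So it defines a rational function $g$ on $I\times J\times\Omega$, and $g(i,j,\beta_n)$ is given by the same formulas with the current values of the registers.

We use the weights \eqref{weights}, and we assume that $\delta\le1/(2L)$. For larger $\hb$ the estimate of the theorem holds after enlarging $C$. The constants in $O(\cdot)$ depend only on the game.

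\begin{lemma}\label{loan}
Suppose that at every stage $n$, given the history, either $\nu_n$ has mean $\zeta_n$ or $\iota_n$ has mean $D_n/2$. Then the expected total payoff is $E(\Pi)+O(\hb)$, where
$$\Pi:=\sum\nolimits_nw_n\,g^{\rm main}_n+4L\sum\nolimits_nw_n(\lambda-\zeta_n)D_n.$$
\end{lemma}

\begin{proof}
Given the history, $\nu_n$ and $\iota_n$ are independent. In both cases the conditional mean of $-\nu_nD_n+2\iota_n(\nu_n-\zeta_n)$ is therefore $-\zeta_nD_n$. The first term of $g^{\rm loan}_n$ equals $(D_{n+1}-D_n)/h_n$. Since $D_1=0$ and $D$ is bounded, summation by parts gives
\[\sum_nw_n\frac{D_{n+1}-D_n}{h_n}=\lambda\sum_n\pi_n(D_{n+1}-D_n)=\lambda\sum_nw_nD_{n+1}=\lambda\sum_nw_nD_n+O(\hb).\qedhere\]
\end{proof}

Since $\lambda\ge1$, Bernoulli's inequality gives $1-\lambda h_k\le(1-h_k)^\lambda$. Hence along every play
\begin{equation}\label{bern}
\pi_n\le\rho_n^\lambda\le\rho_n.
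\end{equation}
We now fix $(\lambda,p)$ and write $\psi(z):=\psi(\lambda,z,1/M)$.

\subsection{The strategy of player 1}\label{secone}

\begin{lemma}\label{one}
If $M$ is large enough, player~1 can guarantee $F(\lambda,p)-O(\hb)$.
\end{lemma}

\begin{proof}
Player~1 always draws $\nu_n$ with mean $\zeta_n$, which will stay in $[0,\lb]$. He chooses his moves as follows. In phases 2--4, a vetoed move is simply proposed again.

\emph{Phase 1.} Let $n^*\ge0$ be the largest integer with $M(1-\pi_{n^*+1})\le F(\lambda,p)-L\delta$. He proposes ``claim'' at the stages $1,\ldots,n^*$, whether or not it is vetoed. After that, $z=e=M(1-\rho_{n^*+1})$. By \eqref{bern},
\begin{equation}\label{modest}
z\le\psi(z)=M(1-\rho_{n^*+1}^\lambda)\le F(\lambda,p)-L\delta\le2.
\end{equation}

\emph{Phase 2.} He proposes ``announce'' until $\zeta\ge\lambda-\delta$. Then $\zeta\in[\lambda-\delta,\lambda]$. So the vector $x$ of \eqref{input} lies in $[0,1]^d$, and $\Phi(x)\le0$ by \eqref{modest} and the choice of $L$.

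\emph{Phase 3.} He proposes ``listen'' until $\tau\ge5$. Then $\tau\le6$, and $\eps\in[0,6]$ will not change again. If $\eps<\delta$, he skips until $\tau\ge8$ and then proposes ``rest'' forever. Otherwise, he takes the certificate and the strategy of Proposition~\ref{audit}(1) for $(x,\kappa\eps)$. He brings each coordinate of $c$ within $\delta$ of this certificate, and skips until $\tau\ge8$.

\emph{Phase 4.} He follows the audit, starting at $\ell_0$, whose flag equals $2\eps$. To \emph{cross} an arc $\ell\to\ell'$, he raises $\varphi_{\ell'}$ until it is at least $2\eps$, and then lowers $\varphi_\ell$ until it is at most $0$. The $k$-th round goes as follows.
\begin{itemize}
\item He works at $\Ask_m$ until some $R_b$ is at least $2\eps$, and crosses to $\Wri_{m,b}$.
\item He treats this $b$ as the announcement of player~2. His audit strategy prescribes a rule and a vector $y_k$. He brings each coordinate of $y'$ within $\delta$ of $y_k$, and crosses the arc of that rule to $\Cop_{m'}$.
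\item If $m'=m_{\acc}$, he proposes ``rest'' forever. Otherwise he brings each coordinate of $y$ within $\delta$ of $y_k$, lowers each reply register until it is at most $0$, and crosses to $\Ask_{m'}$.
\end{itemize}

Since $\delta\le\eps$, the flags and reply registers stay in $[-\eps,3\eps]$ during phase 4. So the effort spent in round $k$ is at most a constant, depending only on $d$, times $\eps+\|y_{k-1}\|_1+\|y_k\|_1$, where $y_0=0$. Phases 1--3 cost at most $2+\lb+9+C_1$. By \eqref{length} and $\eps\le\eta\le6\kappa$, the effort never exceeds a constant $C_2\ge2$ that does not depend on $M$, $\lambda$, $p$ or the partition. We fix an integer $M\ge4\lb(C_2+1)$. Then the guard on $e$ always has margin at least $1$.

In phase 1 both guards of ``claim'' have margin at least $1$, and $K\ge M$. So $g^{\rm main}_n\ge M$ for all $n\le n^*$. By the maximality of $n^*$, these stages contribute at least
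$$M(1-\pi_{n^*+1})\ge F(\lambda,p)-L\delta-\lambda\delta.$$

At every later stage, all the guards of the proposed move have margin at least $-O(\delta)$. For the tests of the rules and for $y=y'$, this holds because the registers are within $\delta$ of an exact play. For ``rest'' in the case $\eps<\delta$, the margins are at least $-2\delta$. All the other guards hold exactly. Thus $g^{\rm main}_n\ge-O(\hb)$ for $n>n^*$. This remains true if vetoes prevent some phase from ever ending.

Finally, $D_n=0$ before phase 3, and from then on $|\lambda-\zeta_n|\le\delta$ and $|D_n|\le6$. Hence $\Pi\ge F(\lambda,p)-O(\hb)$ along every play, and Lemma~\ref{loan} applies.
\end{proof}

\subsection{The strategy of player 2}\label{sectwo}

Player~2 always draws $\iota_n$ with mean $D_n/2$, and he will keep $|D_n|\le2$. He maintains a \emph{tolerance} in $(0,1]$, equal to $1$ at the start. If a move has a guard whose margin is at most minus the tolerance, he assigns such a guard to it. Otherwise he allows the move. It follows that:
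\begin{itemize}
\item ``claim'' and ``announce'' are executed only when $\tau<2$;
\item ``skip'' is executed only when $\tau>4$;
\item ``listen'' and ``commit'' are executed only when $\tau<7$;
\item the remaining moves are executed only when $\tau>7$.
\end{itemize}

His reply is $(0,0)$ unless stated otherwise. At the first stage at which $\tau\ge2$, the registers $z$ and $\zeta$ have their final values, and so does the vector $x$ of \eqref{input}. Call the claim \emph{excessive} if $\gamma\Phi(x)>\delta$. From that stage on, he does two things.
\begin{itemize}
\item Until $|D|\ge1$, he plays $b=1$ if $\zeta\ge\lambda$, and $b=-1$ if $\zeta<\lambda$.
\item If the claim is excessive, he plays $b'=1$ until $\eps\ge\gamma\Phi(x)$.
\end{itemize}
Let $N\le\infty$ be the first stage at which both tasks are complete. We have $\gamma\Phi(x)\le\frac12$ by \eqref{gamma}, and $\delta\le\frac12$. As long as $\tau\le4$, the clock advances only through ``listen''. Hence $\tau\le3+2\delta\le4$ up to stage $N$.

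Suppose that $N<\infty$ and the claim is excessive. Then $\gamma\Phi(x)\le\eps\le2\gamma\Phi(x)$. By \eqref{gamma}, the number $\eta=\kappa\eps$ satisfies
$$\eps\le1,\qquad\eta\le\eta_0,\qquad C_1\eta<\Phi(x).$$
In this case player~2 lowers his tolerance to $\eps$ from stage $N$ on. Once $\tau>7$, he chooses $b$ as in the next lemma.

\begin{lemma}\label{norest}
If $N<\infty$ and the claim is excessive, then player~2 can choose $b$ at the stages with $\tau>7$ so that ``rest'' is never executed.
\end{lemma}

\begin{proof}
Once $\tau>7$, the values of $x$, $\eps$ and $c$ are fixed, and every guard of an executed move has margin greater than $-\eps$. Let $O:=\{\ell:\varphi_\ell>\eps\}$. When $\tau$ first exceeds $7$, we have $O=\{\ell_0\}$ and $y=y'=R=0$. The guards have the following consequences.
\begin{itemize}
\item Work at $\ell$ is executed only if $O=\{\ell\}$, and ``rest'' only if $O=\{\Cop_{m_{\acc}}\}$.
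\item A raise along $\ell\to\ell'$ is executed only if $\{\ell\}\subset O\subset\{\ell,\ell'\}$ and the tests of that arc have margins greater than $-\eps$.
\end{itemize}
So $O$ can grow only from $\{\ell\}$ to $\{\ell,\ell'\}$, along an arc whose tests hold within $\eps$. While $|O|=2$, the registers $y,y',R$ do not change. If $O$ becomes empty, it stays empty.

Define the \emph{position} to be the element of the most recent singleton $O$. By the above, the position follows a path of arcs starting at $\ell_0$. When it crosses an arc, the tests of that arc hold within $\eps$. Work is done only at the current position.

We read a play of the audit from this path. Each crossing $\Wri_{m,b}\to\Cop_{m'}$ is a round, with the rule of that arc and with the current content of $y'$ as the chosen vector. The register $y'$ changes only at Write locations, and $y$ only at Copy locations. So, by the tests on the arcs $\Cop\to\Ask$, at such a crossing $y$ is within $\eps$, in the sup norm, of the vector chosen in the previous round. In the first round $y=0$. By the definition of $\kappa$, every test of this play has margin at least $-\kappa\eps=-\eta$. That is, the play is approximate.

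While the position is an Ask location, player~2 plays the $b$ that Proposition~\ref{audit}(2) prescribes for the next round. On arrival at this location all three reply registers are less than $\eps$, and afterwards only $R_b$ can grow. Crossing to $\Wri_{m,\tilde b}$ requires $R_{\tilde b}>\eps$, which forces $\tilde b=b$. So the play is consistent with his audit strategy, and it is not accepting. The position is therefore never $\Cop_{m_{\acc}}$.
\end{proof}

\begin{lemma}\label{two}
The strategy above guarantees $F(\lambda,p)+O(\hb)$ to player~2.
\end{lemma}

\begin{proof}
By Lemma~\ref{loan}, it suffices to bound $\Pi$ along every play. Every vetoed stage has $g_n^{\rm main}<0$. Also $(\lambda-\zeta_n)D_n\le0$ at every stage, because $D_n=0$ until $\zeta$ is final.

The guard on $e$ keeps $e\le M/(4\lb)+2\le M/(2\lb)$. By \eqref{bern}, a stage at which an active move is executed has weight $w_n\le\lb\delta_n/M$, and it increases $e$ by $\delta_n$. Therefore
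\begin{equation}\label{half}
\text{the stages at which an active move is executed have total weight at most }\tfrac12.
\end{equation}

Suppose first that the vetoed stages before $N$ have total weight at least $\frac14$. The tolerance at these stages is $1$, so $\Pi\le M-K/4\le0\le F(\lambda,p)$.

Suppose now that their total weight is less than $\frac14$. The move ``rest'' is not executed before $N$. So by \eqref{half}, $N<\infty$ and $\sum_{n\ge N}w_n\ge\frac14$. We estimate the three contributions to $\Pi$, writing $z,\zeta$ for the final values of these registers.

\emph{Claims.} If ``claim'' is executed at stage $n$, then by \eqref{bern} and $z_n\le e_n$,
$$Mw_n\le\lambda\rho_n^{\lambda-1}\delta_n\le\lambda(1-z_n/M)^{\lambda-1}(z_{n+1}-z_n).$$
Summing gives a left Riemann sum, of mesh at most $\delta$, of a nonincreasing function with values in $[0,\lambda]$. So the claims contribute at most $\psi(z)+\lambda\delta$.

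\emph{The loan.} For $n\ge N$ we have $(\lambda-\zeta)D_n\le-|\lambda-\zeta|$. So the loan contributes at most $-L|\lambda-\zeta|$.

\emph{Vetoes.} If the claim is excessive, then by Lemma~\ref{norest} and \eqref{half} the vetoed stages have total weight at least $\frac12$. Each of them has $g_n^{\rm main}\le-K\gamma\Phi(x)=-2M\Phi(x)$. If the claim is not excessive, then $\Phi(x)^+\le\delta/\gamma$. In both cases the vetoes contribute at most $-M\Phi(x)^++O(\hb)$.

Altogether,
$$\Pi\le\psi(z)-L|\lambda-\zeta|-M\Phi(x)^++O(\hb).$$
If $z\le3$, then $\psi(z)-F(\lambda,p)=\Phi_0(p,\lambda,z,1/M)\le\Phi(x)+L|\lambda-\zeta|$, because projecting $\zeta$ onto $[1,\lb]$ does not increase its distance to $\lambda$. If $z>3$, then $\Phi(x)\ge3-2=1$, while $\psi(z)\le M$. In both cases $\Pi\le F(\lambda,p)+O(\hb)$.
\end{proof}

Lemmas~\ref{one} and~\ref{two} give assertion 2 of Theorem~\ref{main}, which completes its proof. \qed

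\section{Final comments}\label{secfinal}

\begin{remark}[The role of the vanishing duration]
Let $\lambda_0\ge1$. Then the matrices $Id+q(i,j)$ of our game are deterministic. With stage duration $1$, the belief is either $p$ or a copy of $p$ on one of the finitely many sets $S\times\{(a,b,b')\}$. The game is then a finite stochastic game with perfect observation whose payoffs are linear in $p$. Its normalized value is semi-algebraic in $(e^{-\lambda},p)$. So letting $h\to0$, which regularizes the example of \cite{Nov24}, here turns a semi-algebraic value into the prescribed function $F$.
\end{remark}

\begin{remark}[What is not proved]
We do not know which functions computable in time $2^{O(n)}$, but not in time $2^{o(n)}$, are limit values of rational games. Theorem~\ref{main} prescribes the value only on the face $\Delta(S)$ and on a compact interval of discount rates, so it says nothing about $\lambda\to0$. The proof uses exponential weights, and it needs both players. Other weight functions and the one-player case are not covered.
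\end{remark}

\begin{thebibliography}{MHC03}

\bibitem[ASZ19]{ASZ19}
G.~Ashkenazi-Golan, E.~Solan, and A.~Zseleva.
Characterizing the value functions of polynomial games.
arXiv:1910.06798, 2019.

\bibitem[Ave08]{Ave08}
Y.~Averboukh.
On a structure of the set of differential games values.
arXiv:0811.1747, 2008.

\bibitem[BGP17]{BGP17}
O.~Bournez, D.~S. Gra\c{c}a, and A.~Pouly.
Polynomial time corresponds to solutions of polynomial ordinary differential equations of polynomial length.
\emph{Journal of the ACM}, 64(6), 2017.

\bibitem[BGV15]{BGV15}
J.~Bolte, S.~Gaubert, and G.~Vigeral.
Definable zero-sum stochastic games.
\emph{Mathematics of Operations Research}, 40(1):171--191, 2015.

\bibitem[BK76]{BewKoh76}
T.~Bewley and E.~Kohlberg.
The asymptotic theory of stochastic games.
\emph{Mathematics of Operations Research}, 1(3):197--208, 1976.

\bibitem[CKS81]{CKS81}
A.~K. Chandra, D.~C. Kozen, and L.~J. Stockmeyer.
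Alternation.
\emph{Journal of the ACM}, 28(1):114--133, 1981.

\bibitem[CL84]{CraLio84}
M.~G. Crandall and P.-L. Lions.
Two approximations of solutions of Hamilton--Jacobi equations.
\emph{Mathematics of Computation}, 43:1--19, 1984.

\bibitem[Dat03]{Dat03}
R.~S. Datta.
Universality of Nash equilibria.
\emph{Mathematics of Operations Research}, 28(3):424--432, 2003.

\bibitem[Ko91]{Ko91}
K.-I. Ko.
\emph{Complexity Theory of Real Functions}.
Birkh\"auser, 1991.

\bibitem[LSS16]{LSS16}
E.~Lehrer, E.~Solan, and O.~N. Solan.
The value functions of Markov decision processes.
\emph{Operations Research Letters}, 44(5):587--591, 2016. arXiv:1511.02377.

\bibitem[MHC03]{MHC03}
O.~Madani, S.~Hanks, and A.~Condon.
On the undecidability of probabilistic planning and related stochastic optimization problems.
\emph{Artificial Intelligence}, 147:5--34, 2003.

\bibitem[Ney13]{Ney13}
A.~Neyman.
Stochastic games with short-stage duration.
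\emph{Dynamic Games and Applications}, 3(2):236--278, 2013.

\bibitem[Nov24]{Nov24}
I.~Novikov.
Asymptotic value in zero-sum stochastic games with vanishing stage duration and public signals.
arXiv:2403.07467, 2024.

\bibitem[Nov25]{Nov25}
I.~Novikov.
Zero-sum state-blind stochastic games with vanishing stage duration.
\emph{Dynamic Games and Applications}, 15:1094--1115, 2025. arXiv:2401.10572.

\bibitem[Sha53]{Sha53}
L.~S. Shapley.
Stochastic games.
\emph{Proceedings of the National Academy of Sciences}, 39(10):1095--1100, 1953.

\bibitem[Sor18]{Sor18}
S.~Sorin.
Limit value of dynamic zero-sum games with vanishing stage duration.
\emph{Mathematics of Operations Research}, 43(1):51--63, 2018.

\bibitem[SS95]{SieSon95}
H.~T. Siegelmann and E.~D. Sontag.
On the computational power of neural nets.
\emph{Journal of Computer and System Sciences}, 50(1):132--150, 1995.

\bibitem[SV16]{SorVig16}
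S.~Sorin and G.~Vigeral.
Operator approach to values of stochastic games with varying stage duration.
\emph{International Journal of Game Theory}, 45(1):389--410, 2016.

\bibitem[Zil16]{Zil16}
B.~Ziliotto.
Zero-sum repeated games: counterexamples to the existence of the asymptotic value and the conjecture $\operatorname{maxmin}=\lim v_n$.
\emph{The Annals of Probability}, 44(2):1107--1133, 2016.

\end{thebibliography}

\end{document}
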